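# BEYOND THE STABILITY LIMIT: A SHARP WORST-CASE LAW FOR POLYAK'S MOMENTUM UNDER HIGHER-ORDER SMOOTHNESS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SGD with heavy-ball momentum (SHB) is often treated as SGD with the effective step size $\alpha=\eta/(1-\beta)$, which can far exceed the stability limit $2/L$. Recent lower bounds show that this picture fails on the class of all $L$-smooth non-convex functions. We show that it predicts the exact asymptotic worst case when the dimension is fixed and sufficiently many derivatives of the objective and moments of the noise are bounded. No convexity, Łojasiewicz inequality, or bounded domain is assumed.

Let $\eta=T^{-a}$ and $1-\beta=T^{-b}$, where $0<a<b$ and $3b<1+a$, and let the noise variance satisfy $\sigma^2\le1/T$. With high probability, the squared gradient norm averaged over the best short window of iterates is at most

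$$(1+o(1))\left(\frac{\Delta}{\alpha T}+\frac{\alpha L\sigma^2}{2}\right),$$

although $\alpha L$ grows polynomially in $T$. In every dimension $d\ge2$, both constants are attained, and the bound fails when $3b>1+a$. On sufficiently smooth classes, mini-batch SHB therefore finds an $\varepsilon$-stationary point in $\varepsilon^{-3/2-\delta}$ steps while asymptotically matching the sample count of the classical SGD guarantee. Constant-step SGD needs $\Omega(\varepsilon^{-2})$ steps, and no constant choice of $(\eta,\beta)$ improves the exponent $3/2$. The horizon from which the upper bound applies depends on the dimension and is not explicit.

## 1 INTRODUCTION

On a linear function, the heavy-ball method (Polyak, 1964) eventually moves like gradient descent with step size $\alpha=\eta/(1-\beta)$. On a quadratic, its stability is governed by the much smaller number $\eta$. This suggests that momentum acts as a large step size which does not diverge. Experiments support the idea: momentum changes little at small batch sizes, but it extends the range in which a larger batch proportionally reduces the number of steps (Shallue et al., 2019; Zhang et al., 2019).

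Non-convex worst-case theory gives the opposite picture. Anonymous (2026) proves that, for fixed $\beta\ge5/6$ and $d\ge4$, the best iterate of the deterministic heavy-ball method (HB) can have squared gradient norm of order $\Delta L/((1-\beta)T)$ under every constant step size. That work asks what must be added to the standard framework to account for the benefit of momentum. One candidate it discusses is special landscape geometry, such as a river valley.

We show that, in fixed dimension and asymptotically in $T$, bounds on higher derivatives suffice. In a large-batch regime, the worst case of SHB is then the classical SGD bound at step size $\alpha$ with the stability restriction removed. We also determine the largest order of $\alpha$ for which this remains true.

The main difficulty is that friction is weak. Oscillations across a steep valley can carry little energy and still dominate the gradient, and motion along the valley may keep feeding them. We prove that on some long stretch of the run they fall to the level forced by the noise.

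### 1.1 Summary of Our Contributions

The upper bounds below hold for fixed $d$ as $T\to\infty$. They require bounded derivatives and noise moments up to an order that depends only on the exponents of $\eta$ and $1-\beta$.

- In Section 4, we determine the worst case of SHB under the best-window criterion, including both leading constants, for $d\ge2$ and $\sigma^2\le1/T$. The result covers effective step sizes as large as $T^{1/3-\delta}$.
- In Section 5, we prove a lower bound for every constant pair $(\eta,\beta)$ and every $d\ge2$. It shows that the range in Section 4 is sharp up to its boundary. It also shows that the optimal exponent of HB for the best-iterate squared gradient norm tends to $4/3$ as the smoothness order grows.
- In Section 6, we deduce that momentum reduces the number of mini-batch steps from $\varepsilon^{-2}$ to $\varepsilon^{-3/2-\delta}$, with a sample count arbitrarily close to that of the SGD guarantee.

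### 1.2 Related Work

The effective step size is well understood when it is small. Kovachki & Stuart (2021) show that HB with fixed momentum approaches a rescaled gradient flow, and Wang et al. (2024) show that SHB and SGD behave alike at small learning rates. Large-batch gains from momentum are known for convex objectives (Cotter et al., 2011) and quadratic models (Zhang et al., 2019). Closest in spirit is Lu et al. (2026), where HB permits larger learning rates under river-valley assumptions. We make no assumption on the shape of the landscape.

With a Lipschitz Hessian, safeguarded momentum methods need about $\varepsilon^{-7/4}$ gradients, and Lipschitz third derivatives give about $\varepsilon^{-5/3}$ (Carmon et al., 2017; Li & Lin, 2023). Zhou (2026) proves that $\varepsilon^{-5/3}$ is optimal for deterministic dimension-free methods at every higher smoothness order. Okamura et al. (2024) obtain $\varepsilon^{-7/4}$ for a time average of the heavy-ball differential equation. Their estimate already contains the continuous-time analogue of $\Delta/(\alpha T)$. They ask for guarantees at the trajectory itself and in discrete time, which we provide under our stronger assumptions. The preprint *Heavy-ball acceleration beyond quadratics via Verlet energies* (2026) uses higher derivatives to accelerate HB on strongly convex functions.

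Our proof borrows several ideas. Near-conservation of a modified energy is classical in geometric integration (Hairer et al., 2006). Weak limits and virial identities for stiff mechanical systems appear in Bornemann (1998). Lipschitz vector fields adapted to singular sets go back to Mostowski (1985) and Parusiński (1994), and the use of gradients along strata is related to Bolte et al. (2007). Improving a polynomial approximation by compactness is the excess-decay method of regularity theory (Giaquinta, 1983). We build our vector fields with the finiteness principle of Fefferman & Shvartsman (2018). The hard trajectory in Section 5 is a smooth planar relative of the helix of Anonymous (2026).

## 2 PRELIMINARIES

**Notation.** We write $|\cdot|$ for Euclidean norms and the induced operator norms, and $f^\star=\inf f$. For an interval $J$, its length is $|J|$. The symbols $\operatorname{mean}_J$ and $\operatorname{rms}_J$ denote the average and the root mean square over $J$.

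### 2.1 Problem Settings

Fix $d\ge1$, $L,\Delta>0$, $B\ge1$, and an integer $r\ge4$.

**Definition 2.1 (Function class).** The class $\mathcal F^r$ consists of all $f\in C^r(\mathbb R^d)$ with

$$f(0)-f^\star\le\Delta,\qquad \sup|\nabla^2f|\le L,\qquad \sup|\nabla^kf|\le B\quad(3\le k\le r).$$

**Assumption 2.2 (Oracle).** A query at $x$ returns $\nabla f(x)+\xi$. Conditionally on the past,

$$\mathbb E\xi=0,\qquad \mathbb E|\xi|^2\le\sigma^2,\qquad \mathbb E|\xi|^r\le(B\sigma)^r.$$

The noise may be anisotropic and may depend on $x$. An *instance* is a function in $\mathcal F^r$ together with such an oracle.

### 2.2 Algorithms

SHB starts from $x_{-1}=x_0=0$ and iterates

$$x_{t+1}=x_t+\beta(x_t-x_{t-1})-\eta(\nabla f(x_t)+\xi_t),\qquad 0\le t<T.$$

The parameters $\eta>0$ and $\beta\in[0,1)$ are constant within a run and may depend on $T$. We put $\alpha:=\eta/(1-\beta)$. The case $\beta=0$ is SGD, and the case $\sigma=0$ is HB.

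### 2.3 Worst-Case Performance

For an integer $1\le w\le T$, the *best-window* criterion is

$$\mathbb M_w:=\min_{0\le t\le T-w}\frac1w\sum_{i=t}^{t+w-1}|\nabla f(x_i)|^2.$$

Thus $\mathbb M_1$ is the best-iterate criterion and $\mathbb M_T$ is the averaged criterion. A window much longer than $1/(1-\beta)$ prevents a single lucky noise fluctuation from determining the score.

## 3 MOMENTUM DEPENDENCE IN EXISTING BOUNDS

**Proposition 3.1 (Ghadimi & Lan, 2013).** *SGD with step size $\alpha<2/L$ satisfies*

$$\mathbb E\,\mathbb M_T\le\frac1{1-\alpha L/2}\left(\frac\Delta{\alpha T}+\frac{\alpha L\sigma^2}2\right).$$

The bracket is smallest at $\alpha=\sqrt{2\Delta/(L\sigma^2T)}$. When $\sigma^2\ll1/T$, this step size is unstable. This is the regime in which momentum could help.

Anonymous (2026) identifies two obstructions. On a noiseless quadratic, the initial oscillation makes $\mathbb M_T$ at least of order $\Delta L/((1-\beta)T)$ for large $T$. For fixed $\beta\ge5/6$, a helical trajectory gives the same order for $\mathbb M_1$ on the $L$-smooth class. Quadratics belong to $\mathcal F^r$, so the first obstruction forces us to use a criterion other than $\mathbb M_T$. The second construction does not control higher derivatives.

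## 4 SGD VS SHB

### 4.1 Upper Bound for SHB

**Theorem 4.1.** *Let $0<a<b$ with $3b<1+a$, and put $c:=(1+a-3b)/13$. There is $r_0=r_0(a,b)$ such that the following holds for fixed $d,L,\Delta,B$ and $r\ge r_0$. Suppose that, as $T\to\infty$,*

$$\eta=T^{-a+o(1)},\qquad 1-\beta=T^{-b+o(1)},\qquad \sigma^2\le\frac1T,\qquad 1\le w\le\frac{T^c}{1-\beta}.$$

*Then, for all large $T$ and every instance, with probability at least $1-T^{-2}$,*

$$\mathbb M_w\le(1+o(1))\left(\frac\Delta{\alpha T}+\frac{\alpha L\sigma^2}2\right).\tag{1}$$

*The threshold on $T$ and the $o(1)$ term are uniform over instances.*

The proof is given in Appendices A and B. Since $\mathbb M_1\le2L\Delta$ always holds, (1) also bounds $\mathbb E\,\mathbb M_1$.

Without noise, the bound is $(1+o(1))(1-\beta)\Delta/(\eta T)$. The factor $1-\beta$ has moved from the denominator of the $L$-smooth lower bound to the numerator.

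### 4.2 A Matching Lower Bound

**Theorem 4.2.** *In the setting of Theorem 4.1, let $d\ge2$, and suppose that $\sigma=0$ or $w=\lfloor T^c/(1-\beta)\rfloor$. For all large $T$, there is an instance on which, with probability at least $1-T^{-2}$,*

$$\mathbb M_w\ge(1-o(1))\left(\frac\Delta{\alpha T}+\frac{\alpha L\sigma^2}2\right).$$

The proof is in Appendix C.1. The instance is a straight valley with a constant slope, with noise in the steep direction. In this regime, no member of $\mathcal F^r$ is asymptotically harder than that valley.

## 5 GD VS HB

The condition $3b<1+a$ has a geometric meaning. A run that loses energy $\Delta$ in $T$ steps has typical speed $\sqrt{\alpha\Delta/T}$. The condition says that the distance covered in one memory length $1/(1-\beta)$ tends to zero. When this distance is large, a smooth objective can keep turning the iterates, and turning requires a gradient.

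**Theorem 5.1.** *Let $d\ge2$ and $\sigma=0$. There is $c_0=c_0(L,\Delta,B,r)>0$ such that, for all $T\ge1$, $\eta>0$, and $\beta\in[0,1)$,*

$$\sup_{f\in\mathcal F^r}\mathbb M_1\ge c_0\max\left\{\frac{1-\beta}T,\ \frac1{(1+(1-\beta)T)^2}\right\}.$$

The proof is in Appendix C.2. If $0<a<b$ and $3b>1+a$, the second term exceeds $\Delta/(\alpha T)$ by a power of $T$, so (1) fails.

**Corollary 5.2.** *Fix $d\ge2$ and $\delta>0$, and let $\sigma=0$. If $r$ is large enough in terms of $\delta$, then there is $c_1>0$ such that, for all large $T$,*

$$c_1T^{-4/3}\le\inf_{\eta,\beta}\sup_{f\in\mathcal F^r}\mathbb M_1\le T^{-4/3+\delta}.$$

*With $\beta=0$, the same infimum is at least $c_1/T$.*

*Proof.* For the lower bounds, use the first term of Theorem 5.1 when $1-\beta\ge T^{-1/3}$ and the second term otherwise. For the upper bound, apply Theorem 4.1 with $b=1/3$ and $0<a<\min\{\delta,1/3\}$. □

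## 6 IMPLICATIONS FOR MINI-BATCH TRAINING

Consider a single-sample oracle satisfying Assumption 2.2 with a fixed $\sigma_1>0$. Proposition 3.1 certifies accuracy $\varepsilon$ after $(2+o(1))L\Delta\sigma_1^2/\varepsilon^4$ samples. Momentum can process this many samples in polynomially fewer steps.

**Corollary 6.1.** *Fix $p\in(3/2,2)$, $\kappa>0$, and $d$, and let $r$ be large enough in terms of $p$. For all small $\varepsilon$, there are a batch size and constants $\eta,\beta$ such that SHB with $T=\lceil\varepsilon^{-p}\rceil$ steps uses at most*

$$(2+\kappa)L\Delta\sigma_1^2/\varepsilon^4$$

*samples and has the following property. On every instance, with probability at least $1-T^{-2}$, the iterate with the smallest observed mini-batch gradient satisfies $|\nabla f|\le\varepsilon$.*

The proof is in Appendix D. The noiseless oracle is admissible, so Theorem 5.1 applies at every batch size. For $d\ge2$, constant-step SGD therefore needs $\Omega(\varepsilon^{-2})$ steps, and constant-parameter SHB needs $\Omega(\varepsilon^{-3/2})$ steps.

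## 7 DISCUSSION

**Convergence Metrics.** Theorem 4.1 produces a good window of actual iterates. We do not prove that most iterates are good, and we do not bound $\min_t\mathbb E|\nabla f(x_t)|^2$.

**Function Class.** The leading constants and $r_0$ do not depend on $d$. The threshold on $T$ does, and our compactness proof gives no estimate for it. Some dependence is unavoidable, because Corollary 5.2 goes below the dimension-free bound of Zhou (2026). We therefore make no quantitative claim about large networks. Our results also concern SHB specifically: in fixed dimension, other algorithms can estimate higher derivatives by finite differences and use them.

**Stochasticity and Step Size.** We treat $\sigma^2\le1/T$ and need more than two noise moments. We also need $\eta$ to decay with $T$, although the exponent may be arbitrarily small. Fixed $\eta$ and the boundary case $3b=1+a$ remain open.

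## 8 CONCLUSION

In fixed dimension, with enough bounded derivatives and noise moments, the asymptotic best-window worst case of large-batch SHB is the SGD bound at step size $\eta/(1-\beta)$ without the stability factor. For $d\ge2$, this law is exact up to effective step sizes of order $T^{1/3-\delta}$, and it fails when $3b>1+a$. Within that range, momentum gives a polynomial reduction in the number of steps without any assumption on the shape of the landscape.

## A PROOF OF THEOREM 4.1

### A.1 Proof Sketch

We first interpolate the iterates and derive an energy balance. This gives a time block, much longer than the memory length, on which the trajectory stays in a small ball. On that ball, $f$ can be replaced by a polynomial.

We then view the trajectory from a frame moving along a polynomial curve. A compactness argument shows that, on a subinterval, a better frame leaves much less residual motion. Repeating this step reduces the residual speed to the level sustained by the noise.

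Finally, we split the gradient into the force that moves the frame and the force that drives the residual motion. These give the two terms of (1).

### A.2 Setup and Preliminary Reductions

Put $\gamma=2(1-\beta)/(1+\beta)$ and $h^2=2\eta/(1+\beta)$. Then $\alpha=h^2/\gamma$, and SHB reads

$$x_{t+1}-2x_t+x_{t-1}+\tfrac\gamma2(x_{t+1}-x_{t-1})+h^2\nabla f(x_t)=-h^2\xi_t.\tag{2}$$

Increasing $\sigma$ to $\max\{\sigma,T^{-2}\}$ preserves Assumption 2.2 and changes (1) by a factor $1+o(1)$. We may therefore assume $\sigma\ge T^{-2}$. Define the *noise speed* $\theta$ by $\theta^2=\eta^2\sigma^2/(2\gamma)$. The hypotheses imply $b<1/2$ and, for large $T$,

$$\alpha\to\infty,\qquad \theta\ge T^{-3},\qquad \theta^2=o(\alpha/T),\qquad \alpha/T=\gamma^2T^{-13c+o(1)}.\tag{3}$$

Set

$$\iota=\min\{a,b-a,c\}/20,\qquad m=\lceil3/c\rceil+1,\qquad D=2m+1.$$

Choose an integer $q\ge D$ with $a(2q-1)>42$, and take $r_0>\max\{2q+2,\ 4/\iota,\ 11/c+2\}$. Constants $C$ and all asymptotic estimates below are uniform over instances. We often use the equivalence of norms on polynomials of bounded degree, rescaled to the interval at hand.

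For a smooth curve $Y$, define

$$p[Y](s)=\int_{-1}^1(1-|u|)\dot Y(s+u)\,du,\qquad v[Y](s)=\frac{Y(s+1)-Y(s-1)}2,$$

$$K[Y](s)=\int_0^1\!\int_{s-u}^s\langle\dot Y(z+u),\dot Y(z)\rangle\,dz\,du,\qquad \mathcal LY=\gamma^{-1}\dot p[Y]+v[Y].$$

These play the roles of momentum, velocity, kinetic energy, and required force. Differentiation gives

$$\dot p[Y](s)=Y(s+1)-2Y(s)+Y(s-1),\qquad \dot K[Y]=\langle\dot p[Y],\dot Y\rangle.\tag{4}$$

### A.3 Interpolation and Noise

Call step $t$ *$M$-controlled* if $|x_{t+1}-x_t|\le Mh$ and $|\nabla f(x_t)|\le M$. The estimates in this subsection concern controlled steps, for a fixed $M$. Lemma A.2 will show that all steps are controlled.

Continue $(x_t,x_{t+1})$ in both time directions by the noiseless version of (2). Let $P_t$ be the polynomial of degree at most $2q$ that interpolates this sequence at $t-q,\dots,t+q$.

At bounded distance from $t$, the $k$-th differences of the sequence are $O(h^k)$ for $1\le k\le2q+1$. For $k=1,2$, this follows from (2). Suppose it holds through order $k+1$. Interpolate $k+1$ consecutive points by a polynomial and apply the chain rule. This shows that the $k$-th differences of their gradients are $O(h^k)$. By (2) and $\gamma\le h$, the claim follows at order $k+2$.

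Newton's interpolation formula now gives $P_t^{(k)}=O(h^k)$ for $k\ge1$. The function $\gamma\mathcal LP_t+h^2\nabla f(P_t)$ vanishes at $2q-1$ consecutive integers, and its derivative of order $2q-1$ is $O(h^{2q-1})$. Hence

$$\mathcal LP_t+\alpha\nabla f(P_t)=O(T^{-19})\quad\text{on }[t,t+1].\tag{5}$$

If $\xi_t=0$, then $P_t$ and $P_{t-1}$ interpolate the same sequence and differ by $O(h^{2q+1})$. In general, $\xi_t$ displaces $x_{t+1}$ by $-\eta\xi_t$. The continued sequence has bounded second derivatives with respect to $x_{t+1}$, and its first derivative at index $t+k$ is $kI+O(h)$. Therefore, in $C^2[t-4,t+4]$,

$$P_t-P_{t-1}=A_t\xi_t+O(\eta^2|\xi_t|^2+T^{-20}),\tag{6}$$

where $A_t$ is a predictable linear map with $(A_t\xi)(s)=-\eta(s-t)\xi+O(h\eta|\xi|)$.

Define the continuous curve $x(s)=P_t(s)$ for $s\in[t,t+1]$. Given a polynomial curve $\Gamma$ of degree at most $D$, put $y=x-\Gamma$. On $[t,t+1)$, define $p[y]$, $v[y]$, $K[y]$, and $\mathcal Ly$ using $P_t-\Gamma$. Then (4) holds between integers.

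At an integer $t$, the jump of $p[y]$ is $p[P_t-P_{t-1}](t)$. If $\dot\Gamma=O(h)$ near $t$ and $\eta|\xi_t|\le h$, expanding the quadratic form $K$ shows that the jump of $K[y]$ is

$$\langle a_t(\Gamma),\xi_t\rangle+\tfrac12\eta^2|\xi_t|^2+O(h\eta^2|\xi_t|^2+T^{-20}).\tag{7}$$

Here $a_t(\Gamma)$ is predictable and affine in $\dot\Gamma$, and

$$|a_t(\Gamma)|\le C\eta\sup_{|s-t|\le1}|\dot P_{t-1}(s)-\dot\Gamma(s)|.$$

**The noise event.** With probability at least $1-T^{-2}$, the following bounds hold on every range $R$ of consecutive steps:

$$\max_t|\xi_t|\le T^\iota\sigma,\qquad \Big|\sum_{t\in R}\big(|\xi_t|^2-\mathbb E_t|\xi_t|^2\big)\Big|\le T^{3\iota}\sigma^2\sqrt{\#R},\tag{8}$$

$$\Big|\sum_{t\in R}\langle\varphi_t,\xi_t\rangle\Big|\le CT^{2\iota}\sigma\Big(\sum_{t\in R}|\varphi_t|^2+T^{-40}\Big)^{1/2}.\tag{9}$$

Here $\mathbb E_t$ conditions on the past. In (9), $\varphi_t$ may be $a_t(\Gamma)$, $\mathcal L\Gamma(t)$, $\alpha\nabla f(x_t)+\mathcal L\Gamma(t)$, or a row of the matrix $\xi\mapsto p[A_t\xi](t)$, provided that $|\varphi_t|\le T$ on $R$. The bound holds simultaneously for all $\Gamma$ of degree at most $D$ with $|\dot\Gamma|\le1$ on some unit subinterval of $[0,T]$.

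Indeed, the first bound in (8) fails with probability at most $B^rT^{-3}$, by Markov's inequality. For the others, we use Theorem 2.1 of Bercu & Touati (2008): a locally square-integrable martingale $\mathsf M$ started at zero satisfies

$$\mathbb P\big(|\mathsf M_n|\ge u,\ [\mathsf M]_n+\langle\mathsf M\rangle_n\le z\big)\le2e^{-u^2/(2z)}.$$

Fix $R$, $\Gamma$, and a dyadic range for $\sum|\varphi_t|^2+T^{-40}$. The probability that the first bound holds and another fails is at most $4\exp(-T^{2\iota}/C)$. The coefficients of $\dot\Gamma$ are $O(T^D)$, so these polynomials have a net of polynomial cardinality at any prescribed polynomial accuracy. A union bound proves the claim.

From now on we work on this event, and the argument is deterministic.

**Lemma A.1.** *Let $J=[s_0,s_1]$ consist of controlled steps, with $|J|\ge\log T$, and put $n=\gamma|J|$. Suppose that $\operatorname{rms}_J\dot y\le e$, where $\theta\le e=O(h)$. Write $p,v,K$ for $p[y],v[y],K[y]$.*

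*(a) Between integers, $p-\dot y$, $v-\dot y$, and $\dot p$ have root mean square $o(e)$. Also, $\operatorname{mean}_J|K|\le e^2$.*

*(b) There is $\vartheta:J\to[0,\gamma\theta^2]$ such that, for all $s\in J$,*

$$\Big|\sum_{(s_0,s]}\operatorname{jump}p\Big|\le T^{3\iota}\theta(\sqrt n+n\theta),\qquad \Big|\sum_{(s_0,s]}\operatorname{jump}K-\int_{s_0}^s\vartheta\Big|\le T^{4\iota}\theta(e\sqrt n+nh\theta).$$

*Proof.* Split $J$ into pieces with lengths between $\log T$ and $2\log T$. We have $\eta|\xi_t|\le T^\iota\theta\sqrt{2\gamma}$, which is smaller than $\theta$ by a power of $T$. By (6), the polynomials $P_t$ belonging to one piece therefore agree up to $o(\theta)$ in $C^2$ on its $3$-neighborhood. Equivalence of norms gives

$$\sup|\ddot P_t-\ddot\Gamma|\le\frac C{\log T}\big(\operatorname{rms}_{\rm piece}\dot y+\theta\big)$$

on that neighborhood. This proves (a), and it also gives $\sum|a_t(\Gamma)|^2\le C\eta^2e^2|J|$.

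Since $\operatorname{rms}_J\dot\Gamma=O(h)$, we have $\dot\Gamma=O(h)$ near $J$, so (7) applies. Put $\vartheta=\frac12\eta^2\mathbb E_t|\xi_t|^2$ on $[t,t+1)$. Summing (6) and (7), and using (8), (9), and $\eta\sigma=\theta\sqrt{2\gamma}$, proves (b). □

### A.4 The Energy Balance

Let $H(s)=f(x(s))+K[x](s)/h^2$. By (4) and (5), between integers,

$$\alpha\dot H=-\langle v[x],\dot x\rangle+O(T^{-19}).\tag{10}$$

**Lemma A.2.** *All steps are $M$-controlled for some $M=M(L,\Delta)$, and*

$$\int_0^T|\dot x|^2\le(1+o(1))\alpha\Delta.$$

*Proof.* Take $M=1+\sqrt{2(\Delta+1)}\max\{1,\sqrt L\}$. Step $0$ is $M$-controlled. If all steps through $t$ are $M$-controlled, then step $t+1$ is $2M$-controlled, so the preceding estimates apply up to time $t+2$.

For $s\ge\log T$, apply Lemma A.1 on $[0,s]$ with $\Gamma=0$ and $e=\max\{\theta,\operatorname{rms}\dot x\}$. We have

$$n\theta^2\le\gamma T\theta^2\le\eta^2/2=o(h^2),\qquad T^{4\iota}\theta e\sqrt n\le T^{-\iota}ne^2+T^{9\iota}\theta^2.$$

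Since $T^{9\iota}\le\gamma T$ and $H(0)=f(0)+o(1)$, integrating (10) and adding the jumps gives

$$H(s)+\frac{1-o(1)}\alpha\int_0^s|\dot x|^2\le f(0)+o(1).$$

For $s<\log T$, this follows directly from (7) and (10). Moreover, $K[x]=\frac12|\dot x|^2+O(h^3)$. Thus $f(x(s))+|\dot x|^2/(2h^2)\le f(0)+o(1)$. Together with $|\nabla f|^2\le2L(f-f^\star)$, this shows that step $t+1$ is $M$-controlled. Induction and the bound $H\ge f^\star-o(1)$ finish the proof. □

Partition $[0,T]$ into equal blocks with lengths between $T^{5c}/\gamma$ and $2T^{5c}/\gamma$. Some block $I$ satisfies $\operatorname{rms}_I\dot x\le V$, where

$$V^2=(1+o(1))\alpha\Delta/T.$$

By (3), $V|I|\le T^{-c}$ and $\theta=o(V)$.

Let $\hat f$ be the Taylor polynomial of $f$ of degree $\lceil11/c\rceil$ at a point of $x(I)$. Within distance $CT^{-c}$ of that point, $\hat f-f$ and its gradient are $O(T^{-11})$, and $|\nabla^2\hat f|\le L+o(1)$.

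### A.5 Moving Frames

A *frame* consists of an interval $J\subset I$, a polynomial curve $\Gamma$ of degree at most $D$, and a scalar polynomial $\pi$ of degree at most $2D$. Its residual is $y=x-\Gamma$, and its potential is

$$F(s,z)=\alpha\hat f(\Gamma(s)+z)+\langle\mathcal L\Gamma(s),z\rangle-\pi(s).$$

This is a polynomial of bounded degree. By (5),

$$\gamma^{-1}\dot p[y]+v[y]+\nabla_zF(s,y(s))=O(T^{-10})\tag{11}$$

between integers. The frame has *excess at most $e$* if

$$\sup_J|y|\le e|J|,\qquad \operatorname{rms}_J\dot y\le e,\qquad \operatorname{mean}_J|F(s,y(s))|\le e^2|J|.$$

The next proposition is the main tool. It is proved in Appendix B.

**Proposition A.3.** *Let $\Lambda_j\to\infty$. Let $G_j(t,y)$ be polynomials on $\mathbb R\times\mathbb R^d$ of bounded degree, with coefficients bounded by $\Lambda_j^A$ for a fixed $A$. Let $y_j,p_j:[0,1]\to\mathbb R^d$ and $K_j:[0,1]\to\mathbb R$ be Lipschitz, and put $E_j(t)=G_j(t,y_j(t))$. Suppose that:*

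1. *$\|y_j\|_\infty,\|\dot y_j\|_2,\|E_j\|_1\le1$ and $\|p_j\|_2,\|K_j\|_1\le\Lambda_j^{-4}$;*
2. *$\rho_j:=\dot p_j+\dot y_j+\nabla_yG_j(t,y_j)\to0$ in $L^2$;*
3. *$\vartheta_j:=\dot K_j-\langle\dot p_j,\dot y_j\rangle$ satisfies $\limsup\|\vartheta_j\|_\infty\le\bar\vartheta<\infty$.*

*Then there are a subsequence, an open interval, and $C^\infty$ functions $y,E$ on it such that $y_j\to y$ uniformly and $E_j\to E$ in $L^1$. On each closed subinterval $J'$,*

$$\limsup_j\int_{J'}|\dot y_j-\dot y|^2\le\bar\vartheta|J'|.$$

**Lemma A.4 (Excess decay).** *For each $\kappa\in(0,1/2]$ there is $\lambda_\kappa>0$ such that the following holds for large $T$. Suppose a frame has $|J|\ge T^{2c}/\gamma$ and excess at most $e\in[\theta,2V]$. Then there is a frame $(J',\Gamma+\Pi,\pi')$ with $J'\subset J$ and $\lambda:=|J'|/|J|\in[\lambda_\kappa,\kappa]$, whose residual $y'$ and potential $F'$ satisfy*

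$$\sup_{J'}|y'|\le\lambda^me|J'|,\qquad \operatorname{rms}_{J'}\dot y'\le\lambda^me+\theta,\qquad \operatorname{mean}_{J'}|F'(s,y')|\le\lambda^{2m}e^2|J'|.$$

*Moreover, the oscillation of $\dot\Pi$ on $J'$ is at most $\kappa e$.*

*Proof.* Suppose not. Then there are horizons $T_j\to\infty$, instances, noise realizations in the event above, and frames for which no $\lambda\in[1/j,\kappa]$ works. We may assume that $\theta^2/e^2\to\bar\vartheta$.

Let $\tilde p$ be $p[y]$ minus its accumulated jumps. Let $\tilde K$ be $K[y]$ minus its accumulated jumps, plus $\int_{s_0}^s\vartheta$. With $s=s_0+|J|t$ and $n=\gamma|J|$, define

$$y_j=\frac y{e|J|},\qquad p_j=\frac{\tilde p}{ne},\qquad K_j=\frac{\tilde K}{ne^2},\qquad G_j(t,z)=\frac{F(s,e|J|z)}{e^2|J|}.$$

Lemma A.1 and $n\ge T^{2c}$ give condition 1 of Proposition A.3 with $\Lambda_j=T_j^{\iota/4}$. Equation (11) and Lemma A.1(a) give condition 2. Equation (4) gives condition 3.

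We check the coefficient bound. On the unit ball, $|\nabla_z^2G_j|\le C\alpha|J|$. Along $y_j$, the gradient has $L^2$ norm at most $C/\gamma$ by (11), and the value has $L^1$ norm at most $1$. Hence $\int_0^1\sup_{|z|\le1}|G_j(t,z)|\,dt\le CT_j^2$. By equivalence of norms, the coefficients are $O(T_j^2)$.

Apply Proposition A.3. Let $\hat\Pi,\hat\pi$ be the degree-$D$ Taylor polynomials of its two limits at an interior point $t_0$. On $[t_0,t_0+\lambda]$, their errors are $O(\lambda^{D+1})$. The derivative of $\hat\Pi$ has error $O(\lambda^D)$ and oscillation $O(\lambda)$.

Let $J'$ correspond to this interval, and set

$$\Pi(s)=e|J|\hat\Pi(t),\qquad \pi'=\pi-\langle\mathcal L\Gamma,\Pi\rangle+e^2|J|\hat\pi(t).$$

Then $|\mathcal L\Pi|=O(e)$ and

$$F'(s,y')=F(s,y)-e^2|J|\hat\pi(t)+\langle\mathcal L\Pi,y'\rangle.$$

Since $D+1=2m+2$, all the claimed bounds hold for a small fixed $\lambda$ and all large $j$ in the subsequence. This is a contradiction. □

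**Lemma A.5.** *For each small fixed $\kappa>0$ and all large $T$, there is a frame with $|J|\ge T^{3c}/\gamma$ and*

$$\sup_J|y|\le4\kappa\theta|J|,\qquad \operatorname{rms}_J\dot y\le(1+4\kappa)\theta,\qquad \sup_J|\dot\Gamma|\le(1+C\kappa)V,\tag{12}$$

*where $C$ does not depend on $\kappa$.*

*Proof.* **Reaching the noise speed.** Start from a frame whose length is at least a fixed fraction of $|I|$ and whose excess is at most $e_0\le2V$. While $e_i>4\theta$, apply Lemma A.4 with parameter $1/2$ and put $e_{i+1}=\lambda_i^me_i+\theta\le e_i/2$.

Except possibly at the last step, $e_{i+1}\le\lambda_i^{m-1}e_i$. Since $\theta/e_0\ge T^{-3}$, the length shrinks in total by a factor no smaller than $\lambda_{1/2}T^{-3/(m-1)}\ge\lambda_{1/2}T^{-c}$. Thus the length hypothesis remains valid throughout. One more application, with $e=4\theta$ and parameter $\kappa$, gives the first two bounds in (12).

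At each step, $\dot\Pi=\dot y-\dot y'$, so equivalence of norms gives $\sup_{J'}|\dot\Pi|\le C\lambda^{-1/2}e$. The total change in $\dot\Gamma$ is therefore at most

$$C_*e_0+o(V),\tag{13}$$

where $C_*\ge1$ does not depend on $\kappa$.

**Choosing the initial frame.** We maintain a pair $(J,W)$ with $\operatorname{rms}_J\dot x\le W$, starting from $(I,V)$. Both $|J|/|I|$ and $W/V$ will stay bounded below. By (10) and Lemma A.1, the constant choices $\Gamma=x(s_0)$ and $\pi=\alpha H(s_0)$ give excess at most $2W$.

If $W\le V/(2C_*)$, then (13) finishes the proof. Otherwise, apply Lemma A.4 with parameter $\kappa$. The new frame on $J'$ has excess at most $3\kappa W$, and its velocity oscillates by at most $2\kappa W$. If $\operatorname{rms}_{J'}\dot x\le(1+\kappa)W$, this velocity is at most $(1+6\kappa)W$, and (13) again finishes the proof.

In the remaining case,

$$\int_{J\setminus J'}(W^2-|\dot x|^2)\ge2\kappa\lambda_\kappa W^2|J|.$$

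One component $J''$ of $J\setminus J'$ carries at least half of this lower bound. It satisfies $|J''|\ge\kappa\lambda_\kappa|J|$ and $\operatorname{rms}_{J''}\dot x\le W\sqrt{1-\kappa\lambda_\kappa}$. Replace $(J,W)$ by $(J'',W\sqrt{1-\kappa\lambda_\kappa})$. After a number of replacements independent of $T$, we reach $W\le V/(2C_*)$. □

### A.6 Completion of the Proof

Take the frame of Lemma A.5. For integers in $J$, put

$$d_t=y(t+1)-y(t),\qquad u_t=\alpha\nabla f(x_t)+\mathcal L\Gamma(t).$$

By (2),

$$\gamma u_t=-(d_t-d_{t-1})-\tfrac\gamma2(d_t+d_{t-1})-h^2\xi_t.\tag{14}$$

We only use $t$ with $t\pm1\in J$. Jensen's inequality gives $\sum|d_t|^2\le(1+4\kappa)^2\theta^2|J|$, and (14) gives $|u_t|\le C(|d_t|+|d_{t-1}|+\theta)/\gamma$.

Choose $t_1$ among the first $\kappa|J|$ such integers and $t_2$ among the last $\kappa|J|$, so that $|d_t|+|d_{t-1}|\le C\theta/\sqrt\kappa$ at both. For any sequence $\varphi_t$, summation by parts gives

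$$\begin{aligned}\gamma\sum_{t_1}^{t_2}\langle u_t,\varphi_t\rangle={}&\sum_{t_1}^{t_2-1}\langle d_t,\varphi_{t+1}-\varphi_t\rangle+\langle d_{t_1-1},\varphi_{t_1}\rangle-\langle d_{t_2},\varphi_{t_2}\rangle\\&-\frac\gamma2\sum_{t_1}^{t_2}\langle d_t+d_{t-1},\varphi_t\rangle-h^2\sum_{t_1}^{t_2}\langle\xi_t,\varphi_t\rangle.\end{aligned}\tag{15}$$

**The residual force.** We have $u_t=\nabla_zF(t,y(t))+O(T^{-10})$. On the cylinder $J\times\{|z|\le4\kappa\theta|J|\}$, we have $|\nabla_z^2F|\le(L+o(1))\alpha$. By (11), $\operatorname{mean}_J|\nabla_zF(s,y(s))|\le C\theta/\gamma$. Since $\nabla_zF$ is a polynomial in $s$, equivalence of norms gives

$$|\partial_s\nabla_zF|\le\frac C{|J|}\Big(\frac\theta\gamma+\kappa\alpha\theta|J|\Big)\le C\kappa\alpha\theta$$

on the cylinder. Hence $|u_{t+1}-u_t|\le(L+o(1))\alpha|d_t|+C\kappa\alpha\theta$.

Take $\varphi=u$ in (15). The boundary terms are $O(\theta^2/(\kappa\gamma))$, and the friction term is $O(\theta^2|J|)$. By (9), the noise term is $O(T^{2\iota}\theta^2\sqrt{|J|/\gamma})$. All three are $o(\alpha\theta^2|J|)$. Therefore

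$$\sum_{t_1}^{t_2}|u_t|^2\le(1+C\kappa)\frac{L\alpha\theta^2}\gamma|J|.$$

**The force moving the frame.** By (12) and equivalence of norms, $|\mathcal L\Gamma|\le(1+C\kappa)V$, and its increments are $O(V/|J|)$. Taking $\varphi_t=\mathcal L\Gamma(t)$ in (15) and using (9) gives

$$\sum_{t_1}^{t_2}\langle u_t,\mathcal L\Gamma(t)\rangle=O(\theta V|J|)=o(V^2|J|).$$

Since $\alpha\nabla f(x_t)=u_t-\mathcal L\Gamma(t)$, we conclude that

$$\frac1{t_2-t_1+1}\sum_{t_1}^{t_2}|\nabla f(x_t)|^2\le(1+C\kappa)\left(\frac{V^2}{\alpha^2}+\frac{L\theta^2}{h^2}\right)\le(1+C\kappa)\left(\frac\Delta{\alpha T}+\frac{\alpha L\sigma^2}2\right).$$

Because $w=o(|J|)$, disjoint windows of length $w$ cover all but a vanishing fraction of this range. One of them satisfies the same bound up to a factor $1+o(1)$. The noise event does not depend on $\kappa$, and $\kappa$ is arbitrary. This proves Theorem 4.1. □

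## B PROOF OF PROPOSITION A.3

### B.1 Proof Sketch

The gradients of $G_j$ may diverge, so we cannot pass to the limit in the equation directly. We test it against vector fields along which $G_j$ has a controlled derivative. Such fields exist, away from a small exceptional set, in the directions tangent to any fixed semialgebraic manifold. We choose a manifold of least dimension that contains an arc of the limit curve. Minimality lets us avoid the exceptional set, and the tested equations become a smooth differential equation.

Notation introduced in this appendix is local to it.

### B.2 Test Fields

We use the following standard facts about semialgebraic sets (Bochnak et al., 1998; van den Dries, 1998). A *semialgebraic family* consists of the fibers of one semialgebraic set.

- First-order formulas define semialgebraic sets, and semialgebraic choices can be made uniformly in parameters.
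- Semialgebraic maps are differentiable at almost every interior point of their domains. In a family of univariate semialgebraic functions, each domain splits into boundedly many points and intervals of $C^1$ monotonicity.
- A semialgebraic set is a finite disjoint union of smooth semialgebraic submanifolds. Taking the closure preserves dimension, and the frontier $\bar S\setminus S$ has smaller dimension than $S$. A smooth semialgebraic function has finitely many critical values.
- In a semialgebraic family of subsets of $\mathbb R^k$, each boundary lies in the zero set of a nonzero polynomial of bounded degree.

We also use the following result.

**Theorem B.1 (Fefferman & Shvartsman, 2018, Theorem 1.1).** *Assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. If every set of at most $2^n$ points admits a selection with Lipschitz constant $\ell$, then the whole space admits a selection with Lipschitz constant $C(n)\ell$.*

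For $\Lambda\ge1$, put

$$\omega_1(s)=\min\{|s|^{1/2}+s^2,\ \Lambda|s|\},\qquad \omega=\omega_1+\Lambda^{-1}.$$

The function $\omega_1$ is increasing in $|s|$ and $3\Lambda$-Lipschitz. Comparing $|s|$ with $|s'|$ gives

$$\omega(s+s')\le4(|s|^{1/2}+s^2)+2\Lambda|s'|+\Lambda^{-1}.\tag{16}$$

**Lemma B.2.** *Fix a closed cube $Q\subset\mathbb R^k$, a closed ball $\mathcal B\subset\mathbb R^l$ centered at $0$, an integer $A\ge1$, and a semialgebraic family of $C^2$ functions $\Phi(u,v)$ on $Q\times\mathcal B$. There is $C$ with the following property. If $\Lambda\ge C$, $1\le\lambda\le\Lambda^{1/3}$, and $\|\Phi\|_{C^2}\le\Lambda^A$, then there are a set $Z\subset Q$ of measure at most $C/\lambda$ and a $\Lambda^2$-Lipschitz map $X:(Q\setminus Z)\times\mathcal B\to\mathbb R^{l\times k}$ with*

$$|X|\le3\lambda\,\omega(|v|),\qquad |\partial_u\Phi+\partial_v\Phi\,X|\le3\lambda\,\omega(\Phi).\tag{17}$$

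*The sets $Z$ belong to a fixed semialgebraic family.*

*Proof.* Put $N=2^{kl}$, $\zeta=\Lambda^{-A-3}$, and $\omega_0=\omega_1+\zeta$. Call $u\in Q$ *good* if the following holds. For every $N$-tuple $z^i=(u^i,v^i)\in Q\times\mathcal B$ with $u^1=u$, there are matrices $\mathsf J^i=\binom{U^i}{W^i}\in\mathbb R^{(k+l)\times k}$ with $U^1=I$ and

$$|\mathsf J^i-\mathsf J^{i'}|\le\lambda\omega_0(|z^i-z^{i'}|),\quad |W^i|\le\lambda\omega_0(|v^i|),\quad |d\Phi(z^i)\mathsf J^i|\le\lambda\omega_0(\Phi(z^i)).\tag{18}$$

Let $Z$ be the set of points that are not good. It is semialgebraic, uniformly in all parameters.

**The exceptional set is small.** Choose a violating tuple $z^i(u)$ semialgebraically on $Z$, uniformly in the parameters. Let $\varphi$ range over the coordinates of $z^i-z^{i'}$ and $v^i$, and over the values $\Phi(z^i)$.

On each line parallel to a coordinate axis, $\varphi$ has boundedly many monotone pieces. A change of variables and Fubini's theorem give, for each coordinate $u_n$,

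$$\int_Z\frac{|\partial_n\varphi|}{\omega_0(\varphi)}\le C\int_{|s|\le C\Lambda^A}\left(\frac1{|s|^{1/2}+s^2}+\frac1{\Lambda|s|+\zeta}\right)ds\le C.$$

At almost every $u\in Z$, the Jacobians $\mathsf J^i=\partial z^i/\partial u$ exist and have $U^1=I$. They must violate (18), so one of the ratios $|\partial_n\varphi|/\omega_0(\varphi)$ is at least $\lambda/C$. Hence $Z$ has measure at most $C/\lambda$.

**Selections on $N$ points.** If $l=0$, goodness already gives (17), so assume $l\ge1$. Take at most $N$ points of $(Q\setminus Z)\times\mathcal B$. Join two of them when their distance is below $1/\Lambda$, and apply goodness to each connected cluster, repeating points if necessary.

A cluster has diameter at most $N/\Lambda$, so $|U^i-I|\le\lambda\omega_0(N/\Lambda)\le1/2$. The matrices $X^i=W^i(U^i)^{-1}$ therefore satisfy (17) with $2\lambda\omega_0$ in place of $3\lambda\omega$. Within a cluster,

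$$|X^i-X^{i'}|\le C\lambda^2(\Lambda|z^i-z^{i'}|+\zeta).$$

The same bound holds between clusters, because $|X^i|\le C\lambda$.

Now form clusters at the finer threshold $\zeta$, and give all points in each one the matrix of a single representative. The resulting assignment is $C\lambda^2\Lambda$-Lipschitz. Moving to a representative changes $v$, $\Phi$, and $d\Phi$ by at most $C\Lambda^{-3}$. The term $\Lambda^{-1}$ in $\omega$ absorbs these changes, so (17) holds.

At each point, (17) defines a compact convex set of matrices, which we have just shown to be nonempty. Theorem B.1 gives a global selection with Lipschitz constant $C\lambda^2\Lambda\le\Lambda^2$. □

### B.3 Compactness of the Energy

We pass to subsequences freely. We may assume that $y_j\to y$ uniformly, $\dot y_j\rightharpoonup\dot y$ in $L^2$, $|\dot y_j|^2dt\rightharpoonup\nu$ as measures, and $\vartheta_j\to\vartheta$ weak-$*$ in $L^\infty$.

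For $\chi\in\{0,1\}$ and any Lipschitz curve $Y$, the definitions of $\rho_j$ and $\vartheta_j$ give the following identity along $y_j$:

$$\begin{aligned}\chi\partial_tG_j+\langle\nabla_yG_j,Y\rangle={}&\frac d{dt}\big[\chi(E_j+K_j)-\langle p_j,Y\rangle\big]\\&+\langle\dot y_j-\rho_j,\chi\dot y_j-Y\rangle-\chi\vartheta_j+\langle p_j,\dot Y\rangle.\end{aligned}\tag{19}$$

Apply Lemma B.2 to $\Phi=G_j$, with $u=t$, $v=y$, $\Lambda=\Lambda_j$, and a constant $\lambda$ for which $Z$ has measure at most $1/2$. The sets $Z$ have boundedly many components. Along a subsequence, they therefore avoid a fixed interval.

On that interval, put $Y_j(t)=X(t,y_j(t))$ and

$$S_j=E_j+K_j-\langle p_j,Y_j\rangle.$$

Then $|Y_j|\le C$, $\|\dot Y_j\|_2\le C\Lambda_j^2$, and $\|S_j-E_j\|_1\le C\Lambda_j^{-4}$. By (16), (17), and (19),

$$|\dot S_j|\le CS_j^2+R_j,\qquad R_j\ge0,\quad \|R_j\|_1\le C.$$

Thus the measures $|(\arctan S_j)'|\,dt$ have bounded mass, and we may assume that they converge. By Fatou's lemma, there is a point which is not an atom of their limit and at which $S_j$ is bounded along a subsequence. Near this point, $\arctan S_j$ stays away from $\pm\pi/2$.

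On a smaller interval, the $S_j$ are therefore uniformly bounded and have uniformly bounded variation. By Helly's theorem, we may assume that $S_j\to E$ pointwise and that $|\dot S_j|\,dt\rightharpoonup\mu$. It follows that $E_j\to E$ in $L^1$.

Let $\tilde S_j$ be a mollification of $S_j$ at scale $1/\Lambda_j$. Its derivative is $O(\Lambda_j)$, and $\|\tilde S_j-S_j\|_1\to0$. By (16),

$$\|\omega(E_j-\tilde S_j)\|_1\to0.\tag{20}$$

Define curves in $\mathbb R^{d+2}$ by

$$z_j(t)=(t,y_j(t),\tilde S_j(t)),\qquad z(t)=(t,y(t),E(t)).$$

Let $\mathcal T$ be the set of times in the current open interval that are not atoms of $\mu$. Its complement is countable. For $t_0\in\mathcal T$, we have $z_j(t_0)\to z(t_0)$. Moreover, every neighborhood of $z(t_0)$ contains $z_j(t)$ for all large $j$ and all $t$ in a fixed interval around $t_0$. We use this property whenever we shrink the interval below.

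### B.4 A Minimal Manifold

Let $k\ge1$ be the least dimension of a semialgebraic set that contains $z(\mathcal T\cap J)$ for some open subinterval $J$. Decompose such a set into smooth semialgebraic submanifolds. Shrink $J$ to avoid the critical values of the coordinate $t$ on these submanifolds.

The lower-dimensional pieces and the frontiers of the $k$-dimensional pieces lie in a closed semialgebraic set of dimension less than $k$. By minimality, some $z(t_0)$ with $t_0\in\mathcal T\cap J$ avoids that set. Near $z(t_0)$, only one piece $\mathcal M$ is present. It is a graph over $k$ of the coordinates, which we may take to be $u=(u_1,\dots,u_k)$ with $u_1=t$.

Write this graph as $u\mapsto\Psi(u)$ on a closed cube $Q$ centered at $u(t_0)$. Let $v$ be the displacement from the graph in the remaining coordinates. After shrinking $J$, the curves $z_j$ have coordinates $(u_j(t),v_j(t))$ in the interior of a fixed set $Q\times\mathcal B$, and $v_j\to0$ almost everywhere.

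In these coordinates, the functions

$$\Phi_j(t,y,s)=G_j(t,y)-s$$

belong to a fixed semialgebraic family, and their $C^2$ norms are bounded by a fixed power of $\Lambda_j$. By (20) and bounded convergence, we can choose $\lambda_j\to\infty$ with $\lambda_j\le\Lambda_j^{1/3}$ so slowly that

$$\lambda_j\big(\|\omega(|v_j|)\|_2+\|\omega(\Phi_j(z_j))\|_1\big)\to0.\tag{21}$$

Lemma B.2 gives fields $X_j$ and sets $Z_j$ whose measures tend to zero. The boundary of $Z_j$ lies in the zero set of a polynomial of bounded degree, which we normalize to have unit coefficient norm. Along a subsequence, these polynomials converge to some $\mathsf P\ne0$.

The set $\Psi(Q\cap\{\mathsf P=0\})$ has dimension less than $k$. By minimality, there is $t_1\in\mathcal T\cap J$ with $\mathsf P(u(t_1))\ne0$. For large $j$, a fixed ball around $u(t_1)$ misses the boundary of $Z_j$. It then misses $Z_j$ itself, because the measure of $Z_j$ tends to zero. After shrinking $J$ again, $X_j$ is defined along the whole curve $z_j$.

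### B.5 The Limit Equation

For $1\le i\le k$, consider the vector $(\mathbf e_i,X_j\mathbf e_i)$ at $z_j(t)$, where $\mathbf e_i$ is a coordinate vector. Write it in the original coordinates as $(\chi^i,Y_j^i,\psi_j^i)$. Then $\chi^1=1$ and $\chi^i=0$ for $i\ge2$. By (17) and (21),

$$(\chi^i,Y_j^i,\psi_j^i)\to(\chi^i,Y^i,\psi^i):=\partial_i\Psi(u(t))\quad\text{in }L^2,$$

$$\chi^i\partial_tG_j+\langle\nabla_yG_j,Y_j^i\rangle-\psi_j^i\to0\quad\text{in }L^1.$$

Also $\|\dot Y_j^i\|_2\le C\Lambda_j^3$, so $\langle p_j,\dot Y_j^i\rangle\to0$ in $L^1$. Passing to the limit in (19), in the sense of distributions, gives

$$\psi^i=-\langle\dot y,Y^i\rangle\qquad(2\le i\le k),\tag{22}$$

$$\psi^1=\dot E+\nu-\vartheta-\langle\dot y,Y^1\rangle.\tag{23}$$

Choose $t_2\in\mathcal T\cap J$ at which (22) holds. Every tangent vector to $\mathcal M$ at $z(t_2)$ of the form $(0,Y,\psi)$ then satisfies $\psi=-\langle\dot y(t_2),Y\rangle$. In particular, the projection of $\mathcal M$ to the coordinates $(t,y)$ is an immersion there. Near this point, $s$ is a smooth function of $(t,y)$ on $\mathcal M$, and $Y^2,\dots,Y^k$ are linearly independent.

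Shrink $J$ around $t_2$ and modify $E$ on a null set. Then $z=\Psi(u)$ is absolutely continuous, and

$$\dot y=Y^1+\sum_{i\ge2}\dot u_iY^i,\qquad \dot E=\psi^1+\sum_{i\ge2}\dot u_i\psi^i.\tag{24}$$

Substituting (24) into (22) gives a linear system for $\dot u_2,\dots,\dot u_k$. Its matrix is the invertible Gram matrix of $Y^2,\dots,Y^k$, and its coefficients are smooth functions of $u$. Hence $u$, $y$, and $E$ are $C^\infty$. If $k=1$, this is immediate from $z=\Psi(t)$.

Finally, (22)–(24) give $\nu=(|\dot y|^2+\vartheta)\,dt$ on $J$. Together with $\dot y_j\rightharpoonup\dot y$, this yields

$$\int_{J'}|\dot y_j-\dot y|^2\to\int_{J'}\vartheta\le\bar\vartheta|J'|$$

for every closed subinterval $J'$. This proves Proposition A.3. □

## C PROOFS OF THE LOWER BOUNDS

We work in two coordinates $(x^{(1)},x^{(2)})$ and let the objective be constant in the others. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

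For $\mu>0$, define the *ramp* $\phi_\mu$ by

$$\phi_\mu(0)=0,\qquad \phi_\mu'(s)=-\mu\chi(s-\mu\alpha T).$$

Its initial gap is at most $\mu^2\alpha T+\mu$, and its derivatives of orders $2,\dots,r$ are $O(\mu)$. HB advances by at most $\mu\alpha$ per step, so it sees the gradient $-\mu$ throughout the run.

### C.1 Proof of Theorem 4.2

Let $\mu^2=(\Delta-T^{-1/2})/(\alpha T)$ and

$$f(x)=\phi_\mu(x^{(1)})+\tfrac L2(x^{(2)})^2.$$

For large $T$, we have $\mu\le T^{-1/2}$ and $f\in\mathcal F^r$. Let the noise consist of independent signs $\pm\sigma$ in the second coordinate. The first coordinate contributes $\mu^2$ to every squared gradient norm, which settles the case $\sigma=0$.

The second coordinate is $x_t^{(2)}=-\eta\sum_{i<t}k_{t-i}\xi_i^{(2)}$, where

$$k_0=0,\qquad k_1=1,\qquad k_{i+1}=(1+\beta-\eta L)k_i-\beta k_{i-1}.$$

The characteristic roots are $\sqrt\beta\,e^{\pm\mathrm i\omega}$ with $\omega^2\sim\eta L$. Thus $k_i=\beta^{(i-1)/2}\sin(i\omega)/\sin\omega$. Since $1-\beta=o(\omega)$, summing geometric series gives

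$$\sum_ik_i^2\sim\frac1{2\eta L(1-\beta)},\qquad \sum_{i>t}k_i^2\le\frac{C\beta^t}{\eta(1-\beta)},\qquad \Big(\sum_i|k_i|\Big)^2\le\frac C{\eta(1-\beta)^2}.$$

On any window, the vector of second gradient coordinates is $\mathsf A\mathsf s$, where $\mathsf s$ is a vector of independent signs. Since $w(1-\beta)\sim T^c$, the estimates above give, uniformly over windows,

$$\|\mathsf A\|_{\rm F}^2=(1+o(1))\,w\alpha L\sigma^2/2,\qquad |\mathsf A|^2\le CT^{-c}\|\mathsf A\|_{\rm F}^2.$$

Theorem 2.1 of Rudelson & Vershynin (2013) gives

$$\mathbb P\big(\big||\mathsf A\mathsf s|-\|\mathsf A\|_{\rm F}\big|>u\big)\le2\exp\big(-u^2/(C|\mathsf A|^2)\big).$$

Take $u=T^{-c/4}\|\mathsf A\|_{\rm F}$ and apply a union bound over the windows. □

### C.2 Proof of Theorem 5.1

Write $\epsilon=1-\beta$.

**Large step sizes.** Suppose $\eta\ge4/L$. Use a one-dimensional quadratic with curvature $L$ and initial gap $\Delta$. Let $z_t$ be $(-1)^t$ times the displacement from its minimizer, normalized so that $z_0=1$. Then $z_1\ge z_0$, and induction gives $z_{t+1}\ge(1+\beta)z_t-\beta z_{t-1}\ge z_t$. Hence $\mathbb M_1=2L\Delta$.

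**The ramp.** From now on, suppose $\eta<4/L$. A ramp whose slope is a small multiple of $\min\{1,(\alpha T)^{-1/2}\}$ belongs to $\mathcal F^r$ and gives

$$\mathbb M_1\ge C^{-1}\min\{1,\ \epsilon/(\eta T)\}.\tag{25}$$

This proves the first bound in the theorem.

Let $c_1,c_2>0$ be small constants, and define $\nu>0$ by $\nu^2=c_1\eta/(1+\epsilon T)$. If $\epsilon\ge c_2\nu$, then $\epsilon/(\eta T)\ge c_1c_2^2/(1+\epsilon T)^2$, and (25) also gives the second bound. It remains to treat $\epsilon<c_2\nu$.

**A trajectory that keeps turning.** Fix a smooth function $\psi$ with $\psi=0$ on $(-\infty,5]$ and $\psi(s)=s$ on $[6,\infty)$. Define a plane curve by

$$\mathbf c(0)=\mathbf c'(0)=0,\qquad \mathbf c''=(\cos\psi,\sin\psi).$$

Each derivative of positive order is bounded on $[-1,\infty)$, and the first coordinate of $\mathbf c'$ is at least $1$ on $[1,\infty)$.

We adjust the beginning of this curve so that HB can follow it from rest. The function

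$$z(t)=\frac{\nu^2}\epsilon\left(t-\frac{\beta(1-\beta^t)}\epsilon\right)$$

satisfies $z(-1)=z(0)=0$ and $z(t+1)-(1+\beta)z(t)+\beta z(t-1)=\nu^2$ for all real $t$. It is increasing for $t\ge0$. Put $Z(s)=z(s/\nu)$. Then $Z'(0)=O(\nu)$ and $Z''(s)=\beta^{1+s/\nu}(\log\beta)^2/\epsilon^2$. Hence $Z(s)-s^2/2$ is $O(\nu+c_2)$ in $C^{r+3}[-1,3]$.

Define

$$Y(s)=\mathbf c(s)+\chi(s-2)\big(Z(s)-s^2/2,\ 0\big),$$

$$\mathbf g(s)=-\frac{Y(s+\nu)-(1+\beta)Y(s)+\beta Y(s-\nu)}\eta.$$

Taylor's formula gives $\mathbf g=-(\nu^2/\eta)(Y''+O(\nu+c_2))$. For small $c_1,c_2$, we thus have $|\mathbf g|\ge\nu^2/(2\eta)$ for $s\ge0$. The derivatives of $\mathbf g$ through order $r$ are $O(\nu^2/\eta)$, and $\mathbf g=(-\nu^2/\eta,0)$ on $[0,3/2]$. Now multiply $\mathbf g$ by $\chi(s-\nu T-2)$, which leaves it unchanged during the run.

**The objective.** For $s\ge1$, the first coordinate of $Y$ has derivative at least $1/2$. We can therefore write the curve as $x^{(2)}=X(x^{(1)})$ and express $\mathbf g=(A_1,A_2)$ as a function of $x^{(1)}$. Extend these functions to the left by $X=A_2=0$ and $A_1=-\nu^2/\eta$. Set

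$$f(x)=\phi(x^{(1)})+A_2(x^{(1)})\sin\big(x^{(2)}-X(x^{(1)})\big),\qquad \phi(0)=0,\quad \phi'=A_1+A_2X'.$$

Then $\nabla f(Y(s))=\mathbf g(s)$ for $s\ge0$. The derivatives of $f$ of orders $2,\dots,r$ are $O(\nu^2/\eta)=O(c_1)$.

To bound the initial gap, put $y(t)=Y(\nu t)$. For $0\le t\le T$, we have $|\dot y|\le C\nu$ and $h^2\nabla f(y)=-\dot p[y]-\gamma v[y]$. By (4),

$$f(y(t))=-\frac{K[y](t)-K[y](0)}{h^2}-\frac\gamma{h^2}\int_0^t\langle v[y],\dot y\rangle\ge-C\frac{\nu^2}\eta(1+\epsilon T)=-Cc_1.$$

The cutoff region and the sine term contribute another $O(c_1)$, and $\phi\ge0$ on the negative axis. Thus $f\in\mathcal F^r$ when $c_1$ is small.

By induction, the HB iterates are $x_t=Y(\nu t)$. Consequently,

$$\mathbb M_1\ge\frac{\nu^4}{4\eta^2}=\frac{c_1^2}{4(1+\epsilon T)^2}.\qquad\square$$

## D PROOF OF COROLLARY 6.1

Choose $\varrho>1$ with $2\varrho^2<2+\kappa$. Set

$$\alpha=\frac{2\varrho\Delta}{\varepsilon^2T},\qquad n_{\rm b}=\left\lceil\frac{\varrho\alpha L\sigma_1^2}{\varepsilon^2}\right\rceil,$$

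where $n_{\rm b}$ is the batch size. Then $\alpha=T^{2/p-1+o(1)}$ and $0<2/p-1<1/3$. Choose $a>0$ so small that $b=a+2/p-1$ satisfies $3b<1+a$. Put $\eta=T^{-a}$ and $1-\beta=\eta/\alpha$.

The mini-batch oracle has variance bound $\sigma^2=\sigma_1^2/n_{\rm b}\le2\Delta/(L\alpha^2T)$, which is at most $1/T$ for small $\varepsilon$. By the Marcinkiewicz–Zygmund inequality, it satisfies Assumption 2.2 with a constant $B$ independent of $n_{\rm b}$. Theorem 4.1 gives

$$\mathbb M_1\le(1+o(1))\,\varepsilon^2/\varrho.$$

On the same event, (8) and $\iota<(b-a)/2$ give $\max_t|\xi_t|\le T^\iota\varepsilon/\sqrt{\alpha L}=o(\varepsilon)$. The iterate with the smallest observed gradient therefore has true gradient norm at most $\varepsilon$. The total number of samples is

$$n_{\rm b}T=(2\varrho^2+o(1))\,L\Delta\sigma_1^2/\varepsilon^4.\qquad\square$$
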